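# How Two Inputs Set the Memory Boundary in Linear Recurrent Neural Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear recurrent neural network (LRNN) trained on correlated inputs may or may not learn to keep the past. Fokam, Akpevwoghene, and Dawson located the boundary: memory switches on when the task's one-step demand exceeds the input's one-step correlation. We reprove their theorem and determine how far it reaches. (1) The proof needs only two ideas. A reflection symmetry decouples the network, and the boundary is read off the two lowest coefficients of the loss in the recurrent weight. (2) The original argument is local, but above the boundary the conclusion holds for the whole trajectory from small weights. On and below the boundary it holds under a condition met by every geometric task on a nonnegatively correlated AR(1) input. (3) Some condition is necessary. In an explicit example, a network below the boundary keeps positive memory forever.

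## Introduction

Linear networks are among the few models whose training can be followed exactly. From an aligned start they split into independent scalar problems (Saxe, McClelland, and Ganguli 2014). In a recurrent network, one scalar in each problem controls how much of the past is retained (Proca et al. 2025).

Fokam, Akpevwoghene, and Dawson (2026) carried this analysis to temporally correlated inputs. Their central theorem, the *memory boundary* (their Lemma 2), says that one comparison of two ratios decides whether this scalar turns positive. Their proof, the only one we know, runs through three appendices. It computes the matrix gradients and optimizes the gain as a function of the recurrence. It then relates the flow to the optimized energy and compares two logarithmic derivatives.

Most of this can be avoided. Symmetry decouples the network without computing a gradient. The boundary then follows from the energy as it stands, expanded to first order.

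The meaning of the theorem needs care. The original proof tests the motion of the recurrence at zero after the gain has equilibrated, and it obtains settling on the boundary from a curvature condition (their Appendix C, Steps 4 and 5). We prove the theorem in that sense in full. Its wording also suggests a stronger claim about where training ends, which the original paper examines numerically. That claim is false in general, and we prove a corrected version.

**Contributions.**

1. We give a short proof of the memory boundary (Theorem 1), contained in Appendices A and B. It does not use the positive definiteness or the stable range assumed in the original derivation.
2. We prove the boundary for whole trajectories, with no separation of timescales (Theorem 2). This covers the three outcomes in the original paper's simulated AR(1) grids.
3. We show that the extra condition in Theorem 2 cannot simply be removed (Proposition 1).

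## Mathematical Setup

We use the model and terminology of Fokam et al.

### The Task

The data are sequences $x_1,\dots,x_T$, with $T\ge2$, and targets $y$. Write $\mathbb E$ for the average over the data.

**Assumption 1.** We have $\Sigma_i:=\mathbb E[yx_i^\top]=U\operatorname{diag}(s_{\alpha,i})V^\top$. The matrices $U,V$ have $N$ orthonormal columns and do not depend on $i$. The $s_{\alpha,i}\ge0$ are singular values.

**Assumptions 2 and 3.** We have $\mathbb E[x_ix_j^\top]=C_{ij}I$, where $C_{ii}=1$ and $C_{ij}$ depends only on $|i-j|$.

The matrix $C$ is automatically symmetric and positive semidefinite. Our general proofs do not use stationarity, and of the normalization they use only $C_{TT}>0$.

### The Architecture

The state obeys $h_{i+1}=W_hh_i+W_xx_i$ with $h_1=0$. The output is
$$\hat y=W_yh_{T+1}=\sum_iM_ix_i,\qquad M_i=W_yW_h^{T-i}W_x .$$

### The Objective Function

In terms of the Frobenius inner product, the loss is
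$$\mathcal L=\tfrac12\mathbb E\|y-\hat y\|^2=\text{const}-\sum_i\langle\Sigma_i,M_i\rangle+\tfrac12\sum_{i,j}C_{ij}\langle M_i,M_j\rangle. \tag{1}$$
Training follows $\dot W=-\nabla\mathcal L$, with time measured in units of the learning timescale. Solutions are unique because $\mathcal L$ is a polynomial. They exist for all $t\ge0$ because $\int\|\dot W\|^2dt$ is at most the initial loss.

**Assumption 4.** Initially $W_x=V_h\operatorname{diag}(a_\alpha)V^\top$, $W_h=V_h\operatorname{diag}(b_\alpha)V_h^\top$ and $W_y=U\operatorname{diag}(c_\alpha)V_h^\top$, where $V_h^\top V_h=I$.

## Findings

Assumptions 1–4 hold throughout. Fix a direction $\alpha$ and drop its index. Call $b$ the *dial* and $g=ac$ the *gain*. The data enter through two polynomials,
$$S(b)=\sum_i s_ib^{T-i},\qquad R(b)=\sum_{i,j}C_{ij}b^{2T-i-j}\ge0 .$$

### Two Coefficients Locate the Boundary

The first statement is the per-mode energy of Fokam et al., without its additive constant. Appendix A proves it by symmetry.

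**Lemma 1 (the scalar flow).** *The weights stay aligned, and $(a,b,c)$ follows the gradient flow of $E=-gS(b)+\frac12g^2R(b)$:*
$$\dot a=c\,(S-gR),\qquad \dot c=a\,(S-gR),\qquad \dot b=g\left(S'-\tfrac12gR'\right). \tag{2}$$

From now on let $s_T>0$. Define the best memoryless gain and the *margin* by
$$g_*=\frac{s_T}{C_{TT}},\qquad \delta=\frac{s_{T-1}}{s_T}-\frac{C_{T-1,T}}{C_{TT}} .$$
A *small start* is any start with $b=0$ and $0<g<g_*$. This includes the start $a=c=0.05$ of the original simulations. The *curvature condition* of Fokam et al. is $F''(0)>0$, where $F=-S^2/(2R)$.

**Theorem 1 (the memory boundary).**

*(i) With the dial held at zero, the gain converges to $g_*$ from every small start. Released there, the dial has velocity*
$$\dot b=g_*s_T\,\delta .$$
*It therefore leaves toward positive memory exactly when $s_{T-1}/s_T>C_{T-1,T}/C_{TT}$. This condition involves neither the sequence length nor any other entry of $s$ or $C$.*

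*(ii) If $\delta=0$, the state $(g,b)=(g_*,0)$ is at rest. Under the curvature condition, $(g,b)$ converges to it from all sufficiently close initial values.*

Appendix B gives the proof. Informally, the memoryless network outputs $g_*x_T$, and turning the dial adds a small multiple of $x_{T-1}$. This helps exactly when $x_{T-1}$ correlates positively with the residual $y-g_*x_T$, and that correlation is $s_T\delta$.

### The Boundary Extends to Whole Trajectories

In actual training the dial does not wait for the gain. For $a=c$, the initial value of $db/dg$ in (2) tends to $s_{T-1}/(2s_T)$ as the weights shrink. Small weights alone therefore do not keep the dial near zero. The following condition limits how far it can overshoot:
$$\text{for some }h>0,\qquad 2RS'<R'S\ \text{ on }(0,h]\quad\text{and}\quad \int_0^h\frac{2R}{R'}\,db\ \ge\ g_* . \tag{H}$$

**Theorem 2 (the long-run boundary).** *Run the flow (2) from any small start.*

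*(i) If $\delta>0$, then $\liminf_{t\to\infty}b(t)>0$.*

*(ii) If $\delta=0$ and (H) holds, then $b(t)\to0$.*

*(iii) If $\delta<0$ and (H) holds, then $\limsup_{t\to\infty}b(t)<0$.*

*Condition (H) holds in each of the following cases.*

*(a) The data have $\delta<0$, or have $\delta=0$ and satisfy the curvature condition, and the targets are then multiplied by a sufficiently small positive constant.*

*(b) $C_{ij}=\rho^{|i-j|}$ with $0\le\rho<1$, and $s_{i-1}\le\rho s_i$ for $2\le i\le T$.*

Take the geometric task $s_i=s_T\lambda^{T-i}$, with $\lambda\ge0$, on the AR(1) input of case (b). The dial ends positive if $\lambda>\rho$, tends to zero if $\lambda=\rho$, and ends negative if $\lambda<\rho$. This holds at every sequence length and every target scale. Off the boundary, the theorem determines the sign of the outcome and makes no claim about reaching a global minimum.

### Overshoot Can Defeat the Boundary

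**Proposition 1 (memory below the boundary).** *Let $T=30$. Let $C$ have ones on the diagonal, $\frac12$ beside the diagonal, and zeros elsewhere. Let*
$$S(b)=10+\ell b+54b^3,\qquad \ell\in\{4,5\}.$$
*For $\ell=4$ the margin is negative. For $\ell=5$ it is zero and the curvature condition holds. In both cases, every start with $b=0$ and $0<a=c<1$ gives $0\le b(t)<1$ for all $t$, and $\liminf_{t\to\infty}b(t)>0$.*

This covariance is stationary and positive definite, and the dial stays in the stable range. So the example meets every hypothesis of the original paper. By Theorem 2, shrinking its targets restores the predicted outcome while leaving $\delta$ unchanged. When $\delta\le0$, the margin alone cannot determine where training ends.

## Related Work

**Learning dynamics of linear networks.** Aligned modes and the conservation of $a^2-c^2$ go back to Saxe et al. (2014). Proca et al. (2025) developed the recurrent version for white inputs. Bordelon et al. (2025) study a related planar flow, also for white inputs. The correlated energy, the boundary and the curvature condition are due to Fokam et al. (2026). The dial equation in (B.1) below also appears in their Appendix C, after the boundary has been derived. Our proof starts from it. Their result on feedthrough terms is separate and is not treated here.

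**Symmetry and invariant subspaces.** That reflection symmetries of a loss confine gradient dynamics is a known principle (Chen et al. 2023; Ziyin 2023). Appendix A applies it to the input, hidden and output spaces together.

**Estimation under correlated inputs.** Testing a new regressor against the current residual is classical. So is the innovations factorization of the AR(1) covariance used in Appendix C (Kailath, Sayed, and Hassibi 2000). That appendix also uses the invariance argument of LaSalle (1960) and the monotone-ratio argument of Biernacki and Krzyż (1955). We derive each in the form needed.

## Conclusion

The memory boundary follows from a reflection symmetry and a first-order expansion. Above the boundary, training from a small start always keeps positive memory. On and below it, the predicted outcome holds when the early overshoot is controlled, as it is for small targets and for geometric tasks on nonnegatively correlated AR(1) inputs. Otherwise the overshoot can leave the network with permanent memory.

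## A. Decoupling by Reflection

This appendix proves Lemma 1. Complete the columns of $V$, $V_h$ and $U$ to orthonormal bases. In these bases the $\Sigma_i$ and the initial weights are diagonal, possibly rectangular, matrices.

Let $J_k$ negate row $k$ and then column $k$ of a matrix, where these exist. This operation respects products and inner products, and it fixes diagonal matrices. Applied to all three weights, it is therefore an isometry that preserves (1) and fixes the starting point. By uniqueness it fixes the whole trajectory. A matrix fixed by every $J_k$ is diagonal, so the weights stay diagonal.

On diagonal weights, $M_i$ has diagonal entries $c_\alpha b_\alpha^{T-i}a_\alpha$. Thus (1) is a constant plus one copy of $E$ for each $\alpha$, which gives (2). Entries with $\alpha>N$ start at zero and stay there. ∎

## B. The Boundary from Two Coefficients

This appendix proves Theorem 1.

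**Step 1: The two lowest coefficients give the boundary.** We have $S=s_T+s_{T-1}b+O(b^2)$ and $R=C_{TT}+2C_{T-1,T}\,b+O(b^2)$. At $b=0$, the flow (2) therefore reads
$$\dot g=(a^2+c^2)\,C_{TT}\,(g_*-g),\qquad \dot b=g\,(s_{T-1}-gC_{T-1,T}). \tag{B.1}$$
Since $a^2+c^2\ge2g$, the first equation drives $g$ up to $g_*$. There the second gives $\dot b=g_*s_T\delta$. If $\delta=0$, all three velocities in (2) vanish.

**Step 2: Positive curvature makes the rest point attract.** Near $b=0$,
$$E=F(b)+\tfrac12R\,(g-S/R)^2 .$$
If $\delta=0$ and $F''(0)>0$, the critical point $(g_*,0)$ of $E(g,b)$ is thus a nondegenerate minimum. Its value is $E_*=-\frac12g_*s_T$. Near it, for some $k>0$,
$$\dot E=-(a^2+c^2)(\partial_gE)^2-(\partial_bE)^2\le-k\,(E-E_*).$$
A trajectory starting close enough cannot climb out of this neighbourhood, so it converges to the minimum. ∎

## C. The Whole Trajectory

This appendix proves Theorem 2. A small start has $E<0$ and is not at rest. By uniqueness the trajectory never reaches a rest point, so $E$ decreases strictly. Since $E<0$ forbids $g=0$, at all times
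$$g>0,\qquad gR<2S. \tag{C.1}$$
By (2), $a^2-c^2$ is constant. Exchanging $a$ and $c$ if necessary, we may assume $a^2\le c^2$, and hence $a^2\le g$.

**Step 1: The dial accumulates only at rest points.** Suppose $b(t_n)\to\beta$, where $t_n\to\infty$ and $R(\beta)>0$. By (C.1), $g(t_n)$ is bounded. So are $a(t_n)$ and $c(t_n)$, because $a^2-c^2$ is constant. Pass to a convergent subsequence.

By continuous dependence on initial data, the solution through the limit point has constant energy $\lim_{t\to\infty}E<0$. That point is therefore at rest and has $g\ne0$. There $S=gR$ and $2S'=gR'$, so
$$2RS'=R'S\quad\text{at }\beta. \tag{C.2}$$
In particular, if $\beta=0$, then $\delta=0$, the limit point has $g=g_*$, and $\lim E=E_*$.

**Step 2: An energy barrier protects positive memory.** Every state with $b=0$ has $E\ge E_*$. Let $t_1\in(0,\infty]$ be the first time at which $g=g_*$. Suppose $t_1$ is finite and $b(t_1)>0$. At that time $\dot g\ge0$, so $gR\le S$. Since $S$ has nonnegative coefficients,
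$$E(t_1)\le-\tfrac12g_*S(b(t_1))\le-\tfrac12g_*s_T=E_* .$$
Consequently, whatever the sign of $\delta$,
$$b(t_1)>0\quad\Longrightarrow\quad E(t)<E_*\ \text{ and }\ b(t)>0\ \text{ for all }t>t_1. \tag{C.3}$$

Now let $\delta\ge0$. Write the dial equation as $\dot b=p(t)+q(t)b$, where $q$ is continuous and $p=g\,(s_{T-1}-gC_{T-1,T})$. The bracket is affine in $g$ and nonnegative at both $g=0$ and $g=g_*$. Hence $p\ge0$ up to $t_1$, and an integrating factor gives $b\ge0$ up to $t_1$.

If $t_1$ is finite, then $b(t_1)>0$. Otherwise $p$ would vanish on $[0,t_1]$, and the trajectory would be at rest at $t_1$. By (C.3), $\delta\ge0$ therefore implies $b(t)\ge0$ for all $t$. When $\delta>0$, Step 1 excludes zero as an accumulation point. This proves (i).

**Step 3: Condition (H) bounds the overshoot.** On $(0,h]$ we have $R'S>2RS'\ge RS'\ge0$. So on that interval $R'$ and $R$ are positive and $S/R$ decreases strictly. While $b\in(0,h]$,
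$$\frac{2R}{R'}\,\dot b=g\Big(\frac{2RS'}{R'}-gR\Big)\le g\,(S-gR)=a\dot a .$$
Suppose the dial reaches $h$. Integrate up to its first arrival, starting from its last earlier visit to $\varepsilon\in(0,h)$. Evaluating $a$ and $g$ at arrival and using (C.1),
$$\int_\varepsilon^h\frac{2R}{R'}\,db\le\frac{a^2}2\le\frac g2<\frac{S(h)}{R(h)}<g_* .$$
Letting $\varepsilon\to0$ contradicts (H). Thus $b<h$ at all times.

By (C.2), the dial has no accumulation point in $(0,h]$, so $\limsup b\le0$. If $\delta=0$, Step 2 gives $b\ge0$, which proves (ii). If $\delta<0$, Step 1 excludes $\limsup b=0$, which proves (iii).

**Step 4: Small targets satisfy (H).** We have
$$F'=\frac{S\,(R'S-2RS')}{2R^2},\qquad F'(0)=-g_*s_T\delta .$$
In case (a), $F'$ is therefore positive on some $(0,h]$, which is the first half of (H). Multiplying the targets by $\gamma>0$ preserves this inequality and the positive integral in (H), while it multiplies $g_*$ by $\gamma$. So (H) holds for small $\gamma$.

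**Step 5: AR(1) inputs satisfy (H).** In case (b), use the telescoping identity
$$\rho^{|m-l|}=\rho^{m+l}+(1-\rho^2)\sum_{k=1}^{\min(m,l)}\rho^{m+l-2k},$$
with $0^0=1$. It gives
$$R=P_0^2+(1-\rho^2)\sum_{k=1}^{T-1}P_k^2,\qquad P_k(b)=\sum_{m=k}^{T-1}\rho^{m-k}b^m .$$
Fix $k$, and let $p_m$ and $\sigma_m$ be the coefficients of $b^m$ in $P_k$ and $S$. For $m>l$ we have $p_m\ge\rho^{m-l}p_l$ and $\sigma_m\le\rho^{m-l}\sigma_l$. Hence, for $b>0$,
$$P_k'S-P_kS'=\sum_{m>l}(m-l)(p_m\sigma_l-p_l\sigma_m)\,b^{m+l-1}\ge0 .$$
For $k=1$ the inequality is strict, because the term $(m,l)=(1,0)$ equals $s_T$.

Each $P_k/S$ is positive for $b>0$, so $(R/S^2)'>0$ there. This is the first half of (H) for every $h$. The second half holds for large $h$, since $R/R'\sim b/(2T-2)$ as $b\to\infty$. ∎

## D. The Counterexample

This appendix proves Proposition 1. The eigenvalues of $C$ are $1+\cos(k\pi/31)>0$ for $1\le k\le30$. Scalar inputs $x=(x_1,\dots,x_T)^\top$ with second moment $C$, together with the target $y=s^\top C^{-1}x$, realize the data. We have
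$$R=1+b+\dots+b^{58},\qquad g_*=10,\qquad \delta=(\ell-5)/10 .$$
For $\ell=5$, expansion gives $F=-50+\frac{75}{2}b^2+O(b^3)$, so the curvature condition holds. Since $a=c$ throughout, $(\dot g,\dot b)=g\,(G,B)$, where $g>0$ and
$$G=2(S-gR),\qquad B=S'-\tfrac12gR' .$$

**Step 1: The dial stays away from zero.** Up to the time $t_1$ of Appendix C, the trajectory remains in $\{b\ge0,\ g\le1+36b\}$, because the field points strictly inward on both edges.

- On $b=0$ with $g\le1$, we have $B=\ell-g/2>0$.
- On $g=1+36b\le10$, we have $b\le\frac14$ and $R'\le(1-b)^{-2}<2$. Hence $B\ge4+162b^2-g=1+2(9b-1)^2\ge1$, while $G\le2S(\frac14)<25$. So $G<36B$.

If $t_1=\infty$, the trajectory stays in this closed region, which excludes $(g_*,0)$. If $t_1<\infty$, then $b(t_1)\ge\frac14$, and (C.3) gives $b>0$ afterwards and $\lim E<E_*$. In both cases $b\ge0$ at all times, and Step 1 of Appendix C gives $\liminf b>0$.

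**Step 2: The dial stays below one.** Two bounds hold on $[0,1]$. First, $R\le2S$: for $b\le0.9$ we have $R\le10\le S$, and for $b\ge0.9$ we have $R\le59$ and $S\ge49$. Second, $S'<4S$, because
$$4S-S'\ge35-162b^2+216b^3=\tfrac{43}{2}+\tfrac{27}{2}(2b-1)^2(4b+1)>0 .$$
The trajectory starts in $\{g>b/4,\ b<1\}$, and the field again points strictly inward on both edges.

- On $g=b/4$, we have $G\ge2S-R/2\ge S>S'/4\ge B/4$.
- On $b=1$ with $g\ge\frac14$, we have $B\le167-1711/8<0$.

So $b(t)<1$ for all $t$. ∎
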